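# A SHORT PROOF OF COMPLETENESS FOR A CORRECTED GRAMMATICAL INFERENCE BASED ON SELF-EMBEDDING

Claude

*Autonomous unpublished manuscript*

#### Abstract

Tanatsugu (1987) states that his procedure, which is based on self-embedding, infers any context-free language from a suitable finite sample and suitable bounds. We show that this is false for the procedure as printed, already for a linear language. We then give a simpler procedure based on self-embedding, and prove the statement for it for all context-free languages. The proof rests on two short lemmas. The new procedure needs no membership queries and no supplied bounds, and it decides each production rule by one inclusion between finite sets. As in the original statement, the sample is chosen for the language, and no bound on its size is claimed.

## 1. Introduction

Fix a nonempty finite alphabet $\Sigma$. A *sample* of a language $L$ is a pair of finite sets $I_+\subset L$ and $I_-\subset\Sigma^*-L$. An inference procedure turns samples into grammars, and the question is whether every context-free language (CFL) can be recovered in this way. Gold [2] settled the bare question in a few lines, by listing all grammars and returning the first that fits the data. Tanatsugu [4] set this method aside and asked for a procedure that reads its variables and rules from the structure of the sample. His main result, Theorem 3 of [4], says:

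> (T) For every CFL $L$ there are a sample of $L$ and bounds $(u_0,v_0)$, $(\alpha_0,\beta_0)$, $n_0$ from which the procedure infers a grammar generating $L$.

His Procedure CFG_INF may also ask whether any given string belongs to $L$.

**Statement (T) is false for CFG_INF as printed**, so the procedure has to be changed before (T) can be proved. We replace it by a single short procedure and prove (T) for that one, with no restriction on the CFL and without the bounds or the queries. Variables still come from a context $(u,v)$ and a self-embedding pair $(\alpha,\beta)$. The new point is a different use of self-embedding. Pumping the variables of a grammar at different speeds moves their short words into disjoint ranges of lengths, and a sample can then display each variable separately. This removes the fixed-point computation, the intermediate linear grammars and the composition of rules on which [4] depends.

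Several ingredients are old. Describing a state by the short strings that follow a prefix in the sample is the method of Biermann and Feldman [3]. Drášil [6] constructs, from finitely many contexts, a linear grammar that agrees with a given language up to a given length. Testing a rule by an inclusion of sets is standard in distributional learning, which treats subclasses of the CFLs (see [9]). Our Lemma 2 is of this familiar kind, and our Lemma 1 is essentially a normal form assumed in [4]. Separating finitely many wrong hypotheses from the target by finite data is the idea of [2].

For the whole family of CFLs, one can also search among the grammars of a given size with a satisfiability solver (see [10]). Yokomori [5] gives a method using context-free expressions, and Martinek [8] gives one using all words of the language up to a given length. I know these last two papers only from their abstracts. I have not met the separation by pumping elsewhere.

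Section 2 contains the normal form and section 3 the procedure. Section 4 proves completeness. Section 5, on which nothing else depends, gives the counterexample to the printed theorem.

## 2. Preliminaries

We write a context-free grammar (CFG) as $G=(\Gamma,\Sigma,P,S)$, and $L_A$ for the set of terminal strings derived from $A\in\Gamma$. Thus $L(G)=L_S$. Right sides of rules are arbitrary strings over $\Gamma\cup\Sigma$. A grammar is *linear* if each right side contains at most one variable. It is *compatible* with $(I_+,I_-)$ if it generates every string of $I_+$ and no string of $I_-$; this is decidable by parsing. The empty string is $\varepsilon$, the set of strings of length less than $n$ is $\Sigma^{<n}$, and $\subset$ allows equality.

**Lemma 1.** *Every CFL has a grammar in which each variable $A\ne S$ admits derivations*

$$S\overset{*}{\Rightarrow}uAv,\qquad A\overset{*}{\Rightarrow}\alpha A\beta\qquad(u,v,\alpha,\beta\in\Sigma^*,\ \alpha\beta\neq\varepsilon).$$

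*For a linear language the grammar can be taken linear.*

**Proof.** Take a grammar (in the second case, a linear grammar) with the fewest variables, and let $A\neq S$. Then $A$ occurs in the derivation tree of some word, since otherwise it could be deleted. This gives $u$ and $v$.

Suppose that $\alpha$ and $\beta$ do not exist. If one node labelled $A$ lies below another in a derivation tree, the two then have the same yield, and the lower subtree can replace the upper one. So a smallest tree for a word uses no rule $A\to y$ with $A$ occurring in $y$. Discard these rules, substitute the remaining right sides of $A$ for the occurrences of $A$ in all possible ways, and delete $A$. This preserves the language and linearity, and contradicts minimality. ∎

## 3. Inference Algorithm

### 3.1. Generation of Variables

Let a sample $(I_+,I_-)$ be given. Its *depth* $n$ is the least length of a string outside $I_+\cup I_-$. We call the strings of $\Sigma^{<n}$ *short*.

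**Definition 1.** A *frame* is a quadruple $F=(u,\alpha,\beta,v)$ of terminal strings, and its *size* is $|u\alpha\beta v|$. Its *content* is the finite set

$$C(F)=\{x\in\Sigma^{<n};\ u\alpha^n x\beta^n v\in I_+\}.$$

In particular, the frame $E=(\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ has content $I_+\cap\Sigma^{<n}$.

### 3.2. Construction of Production Rules

We use a symbol $[X]$ as a variable for each content $X$. For a string $y$ of such variables and terminals, let $\langle y\rangle$ be the product of sets obtained by reading $[X]$ as $X$ and a terminal $a$ as $\{a\}$. We put $\langle\varepsilon\rangle=\{\varepsilon\}$.

**Definition 2.** The grammar $G_m$ has the variables $[C(F)]$, where $F$ ranges over the frames of size at most $m$. Its start symbol is $[C(E)]$. Its rules are all $[X]\to y$ over these variables such that

$$|y|\le m\qquad\text{and}\qquad\langle y\rangle\cap\Sigma^{<n}\subset X.$$

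In the *linear version* we admit only those $y$ that contain at most one variable.

**Lemma 2.** *If $[X]$ derives a short string $x$ in $G_m$, then $x\in X$. In particular, every short word of $L(G_m)$ belongs to $I_+$.*

**Proof.** We use induction on the length of the derivation. Let the first rule be $[X]\to y_1\cdots y_r$, and write $x=x_1\cdots x_r$, where the symbol $y_j$ derives $x_j$. Each $x_j$ is short, so $x_j\in\langle y_j\rangle$. This is trivial when $y_j$ is a terminal, and is the induction hypothesis otherwise. Hence $x\in\langle y_1\cdots y_r\rangle\cap\Sigma^{<n}\subset X$. ∎

### 3.3. Inference of Grammars

The whole algorithm is shown in Fig. 1. It always stops, and its output is always compatible with its input.

```
Input:  Sample (I+, I-).
Output: CFG compatible with the sample.

procedure FRAME_INF(I+, I-):
begin
    n := depth of the sample;
    for m := 0 until n do
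        if G_m is compatible with (I+, I-) then return G_m;
    return the grammar with the rules S -> w (w in I+)
end
```

Fig. 1. Procedure FRAME_INF.

## 4. Completeness for Context-Free Languages

**Theorem 1.** *For every CFL $L$ there is a sample of $L$ from which Procedure FRAME_INF infers a grammar generating $L$. If $L$ is linear, the same holds for the linear version, whose output is a linear grammar.*

**Proof.** The following argument applies to both versions. Take a grammar $G$ for $L$ as in Lemma 1, with variables $A_1=S,A_2,\dots,A_k$.

(1) *Choice of frames.* Put $F_1=E$. For $i\ge2$, Lemma 1 gives a frame $F_i=(u_i,\alpha_i,\beta_i,v_i)$ with $\alpha_i\beta_i\ne\varepsilon$. For all $i$ and $n$ we then have

$$u_i\alpha_i^n\,L_{A_i}\,\beta_i^n v_i\subset L.$$

Let $p_i=|\alpha_i\beta_i|$, so that $p_1=0$. Replacing $(\alpha_i,\beta_i)$ by $(\alpha_i^t,\beta_i^t)$ with $t$ large, for $i=2,\dots,k$ in turn, we may assume that $p_i\ge p_{i-1}+2$. Let $M\ge1$ bound the sizes of these frames and the lengths of the right sides of $G$.

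(2) *Choice of the depth.* Let $N$ be the number of frames of size at most $M$. Up to renaming, there are only finitely many grammars with at most $N$ variables and with right sides of length at most $M$. Choose $n\ge M$ so large that each of them which agrees with $L$ on $\Sigma^{<n}$ generates $L$.

(3) *The sample.* Put $X_i=L_{A_i}\cap\Sigma^{<n}$ and

$$I_+=\bigcup_{i=1}^k u_i\alpha_i^n\,X_i\,\beta_i^n v_i,\qquad I_-=\Sigma^{<n}-L.$$

By (1), this is a sample of $L$. It contains every string of length less than $n$, and its other strings have length at least $2n$. So its depth is $n$.

For any short $x$, the length of $u_i\alpha_i^n x\beta_i^n v_i$ lies in the interval $[\,p_in,\ (p_i+2)n)$, because $|u_iv_i|\le n$. These $k$ intervals are disjoint. Such a string can therefore belong to $I_+$ only through the $i$-th term of the union, and so

$$C(F_i)=X_i\qquad(1\le i\le k).$$

(4) *The output.* Let $A_i\to y$ be a rule of $G$, and obtain $\hat y$ from $y$ by replacing each $A_j$ with $[X_j]$. Then $\langle\hat y\rangle\subset L_{A_i}$, so $[X_i]\to\hat y$ is a rule of $G_M$. The start symbol of $G_M$ is $[X_1]$, and hence $I_+\subset L\subset L(G_M)$. By Lemma 2, $G_M$ generates no string of $I_-$.

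Thus $G_M$ is compatible with the sample, and the procedure returns a compatible $G_m$ with $m\le M$. This grammar agrees with $L$ on $\Sigma^{<n}$, and it is one of the grammars considered in (2). Therefore $L(G_m)=L$. ∎

This proves (T) for FRAME_INF, and the bounds in (T) are not needed. In the sample above, $I_-$ is determined by $I_+$ and $n$. A positive sample and one integer are therefore also enough, which is the form of the statement on linear languages in [4, Theorem 2].

**Example 1.** Write $w^R$ for the reversal of $w$, and let

$$K=\{wcw^R;\ w\in\{a,b\}^*\text{ contains an even number of }b\text{'s}\}.$$

This language is generated by the linear grammar

$$S\to aSa\mid bTb\mid c,\qquad T\to aTa\mid bSb.$$

We can take $F_2=(b,a,a,b)$ and $M=4$. With $X_1=K\cap\Sigma^{<n}$ and $X_2=L_T\cap\Sigma^{<n}$, the sample is

$$I_+=X_1\cup ba^nX_2a^nb,\qquad I_-=\Sigma^{<n}-K.$$

The grammar $G_4$ contains both $[X_1]\to b[X_2]b$ and $[X_2]\to b[X_1]b$. For all sufficiently large $n$, the procedure returns a grammar for $K$.

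Like (T), Theorem 1 asserts that a good sample exists. It does not say that every larger sample is good, as is required of a characteristic sample in the sense of [7]. The dependence on a chosen sample can be removed, at the cost of a search over subsamples, by Gold's argument [2].

**Corollary.** *There is an algorithm that, for every CFL $L$ and every sequence $x_1,x_2,\dots$ listing all strings of $\Sigma^*$ with their membership in $L$, outputs on $x_1,\dots,x_t$ one fixed grammar for $L$ for all sufficiently large $t$.*

**Proof.** Order the finite sets $J$ of positive integers by $\sum_{j\in J}2^j$, and let $H_J$ be the output of FRAME_INF on the sample $\{x_j;\ j\in J\}$. At time $t$, output the first $H_J$ with $J\subset\{1,\dots,t\}$ that is compatible with $x_1,\dots,x_t$. One exists, since $J=\{1,\dots,t\}$ qualifies. By Theorem 1 there is a first $J$ with $L(H_J)=L$. Each of its finitely many predecessors gives a wrong language, and so is incompatible from some time on. ∎

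## 5. Incompleteness of Procedure CFG_INF

Call a grammar *sequential* if its variables can be linearly ordered so that the right sides of the rules of each variable $A$ contain no variable earlier than $A$. This notion, and the fact that some CFLs have no sequential grammar, are due to Ginsburg and Rice [1]. We include a proof for the language of Example 1.

**Proposition 1.** *Every grammar returned by Procedure LG_INF or Procedure CFG_INF of* [4] *is sequential.*

**Proof.** LG_INF runs through the pairs $(u,v)$, called covers in [4], one after another. Each variable $A_i$ is created under one cover and carries a finite set $\mu(i)$. By Figs. 2 and 3 of [4], every rule it creates has one of the following forms:

(a) $A_i\to w$ or $A_i\to\alpha A_i\beta$, where $w,\alpha,\beta$ are terminal strings.

(b) $A_i\to u'A_jv'$, where $A_i$ was created under an earlier cover than $A_j$. These rules come from the set SUB.

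(c) $A_i\to A_j$, where both were created under the same cover and $\mu(j)\subsetneq\mu(i)$. These rules come from SUB1 and SUB2. The inclusion is strict because that branch is entered only when the new set differs from all earlier sets of the same cover.

Order the variables by their covers, and within one cover by decreasing $|\mu(i)|$, breaking ties arbitrarily. All the rules (a)–(c) respect this order.

CFG_INF starts from this grammar and adds only rules $A_i\to y$ in which $y$ is composed from two right sides of $A_i$ (Figs. 4 and 5 of [4]). Each variable of $y$ occurs in one of those two right sides, so the order is still respected. ∎

**Proposition 2.** *The language $K$ has no sequential grammar.*

**Proof.** Suppose it has one, with $k$ variables. In a derivation tree of a word of $K$, call the path from the root to the leaf $c$ the *spine*. The *prefix* of a spine node is the part of the word to the left of its subtree.

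(1) If a variable $B$ labels a node to the left of the spine, then $S\overset{*}{\Rightarrow}uBvcz$ for some terminal strings $u,v,z$. Every $x\in L_B$ satisfies $uxv=z^R$, so $L_B$ consists of one word. Hence there is a constant $d$, depending only on the grammar, such that the prefix grows by at most $d$ letters from each spine node to the next.

(2) Let two spine nodes have the same label and the prefixes $u$ and $u'$, and let the first yield $xcy$. Putting the first subtree in place of the second gives a word of $K$ that begins with $u'xc$. So $ux$ and $u'x$ both contain an even number of $b$'s, and the numbers of $b$'s in $u$ and $u'$ have the same parity.

Now take a tree for $wcw^R$ with $w=(a^db)^{2k}$. For each $j=0,\dots,2k-1$, the initial segments of $w$ with exactly $j$ letters $b$ have $d+1$ consecutive lengths. By (1), one of them is the prefix of an inner spine node $\nu_j$. By (2), $\nu_j$ and $\nu_{j+1}$ have different labels. In a sequential grammar the labels never decrease down a path, so $\nu_0,\dots,\nu_{2k-1}$ carry $2k$ distinct variables. This is a contradiction. ∎

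**Theorem 2.** *For no sample and no bounds does LG_INF or CFG_INF, as printed in* [4], *return a grammar for the linear language $K$. Hence Theorems 2 and 3 of* [4] *are false as stated.*

**Proof.** Combine Propositions 1 and 2. ∎

The gap in [4] is in case (2) of its Lemma 8, on which both theorems rely. The variable assigned there to $B$ belongs to the cover currently being treated, and need not be the variable assigned to $B$ before. A cycle such as $S\to bTb$, $T\to bSb$ is thus unrolled but never closed. Definition 2 imposes no order on the variables, and Example 1 shows it closing this cycle.

## References

[1] Ginsburg, S. and Rice, H. G.: Two Families of Languages Related to ALGOL, Journal of the ACM, 9 (1962), 350–371.

[2] Gold, E. M.: Language Identification in the Limit, Information and Control, 10 (1967), 447–474.

[3] Biermann, A. W. and Feldman, J. A.: On the Synthesis of Finite-State Machines from Samples of Their Behavior, IEEE Transactions on Computers, C-21 (1972), 592–597.

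[4] Tanatsugu, K.: A Grammatical Inference for Context-Free Languages Based on Self-Embedding, Bulletin of Informatics and Cybernetics, 22 (1987), 149–163.

[5] Yokomori, T.: Inductive Inference of Context-Free Languages: Context-Free Expression Method, Proc. International Joint Conference on Artificial Intelligence (1987).

[6] Drášil, M.: A Grammatical Inference for C-finite Languages, Archivum Mathematicum, 25 (1989), 163–173.

[7] de la Higuera, C.: Characteristic Sets for Polynomial Grammatical Inference, Machine Learning, 27 (1997), 125–138.

[8] Martinek, P.: Fundamenta Informaticae, 44, 3 (2000), 245–264.

[9] Kanazawa, M. and Yoshinaka, R.: Extending Distributional Learning from Positive Data and Membership Queries, Proceedings of Machine Learning Research, 217 (2023), 8–22.

[10] Corazza, J., Kaminskyi, D., Zimmermann, M. and Neider, D.: A Meta Framework for Passive Learning, arXiv:2612.18617 (2026).
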